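# Urgency of Information with State-Dependent Context: A (2+ε)-Approximation for Finite Markov Sources and a Matching Vertex-Cover Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urgency of Information (UoI) multiplies the cost of an estimation error by a context weight. In applications the weight depends on the monitored state, and silence tells the receiver something about that state. The updating rule and the estimator must therefore be designed together. This paper studies how well that can be done in polynomial time.

The source is any known, uncontrolled, finite Markov chain over a finite horizon. The channel has i.i.d. erasures and acknowledgments, and an erasure looks like silence. UoI is a sum over coordinates of arbitrary state-dependent weights times nondecreasing functions of the absolute errors. Estimates come from a given finite set.

For every fixed ε > 0, we compute in polynomial time a scheme whose UoI plus transmission cost is within a factor 2+ε of the best joint design. Under a transmission budget, we attain 2+ε times the optimal UoI with 2+ε times the budget. A cost factor below 2 would approximate minimum vertex cover within a factor below 2, which is NP-hard under the Unique Games Conjecture. For arbitrary losses with $h$ possible estimates, the threshold becomes $h$. We also give a simpler (3+ε)-approximation for reliable channels, and an extension, with extra channels and an additive error, to independent stationary terminals.

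## I. Introduction

Remote monitoring and control depend on status updates whose value varies with the situation. A position error that is harmless on an empty road is dangerous near an obstacle. Age of Information [2] does not register this difference. Zheng, Zhou and Niu [1] therefore introduced *Urgency of Information* (UoI), which weights the error cost by the context.

They bound the UoI of simple index rules when the error increments have zero mean and the weights are independent of the errors. Near-optimality is supported by simulation. In their control experiment, however, the weights are functions of the state. This raises a basic question: how close to the optimal UoI can an efficiently computed scheme come when the source and the context are general?

The difficulty is that the best estimate during silence depends on the updating rule, which in turn depends on the estimator. Symmetry removes this circularity for certain scalar sources, where threshold rules are optimal [3], [4]. For stable linear systems with a prescribed estimator, a factor-6 approximation is known [5]. For general chains, the available tools are dynamic programming over beliefs [6], local optimization and special cases [7], and learning [8]. State-dependent danger is treated in [9] for updates requested by the receiver, with asymptotic optimality under a global-attractor condition. To our knowledge, no polynomial-time constant-factor guarantee was available for the joint design with a general Markov source and state-dependent weights.

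Our contributions concern known, uncontrolled, finite Markov sources and the acknowledged erasure channel of Section III-A.

1. Over a finite horizon, UoI plus transmission cost can be approximated within $2+\varepsilon$ in time $L^{O(1/\varepsilon^2)}$, where $L$ is the input length. The factor is independent of the source, weights, dimension, horizon and erasure probability. Under a budget, the same factor holds simultaneously for UoI and transmissions (Theorems 1 and 2).
2. Improving the cost factor below 2 is as hard as doing so for vertex cover, even for a three-valued status. For arbitrary losses with $h$ estimates, the algorithm and the hardness bound meet at $h$ (Theorem 3).
3. On a reliable channel, one linear program per slot gives a factor $3+\varepsilon$ without knowledge of future transitions or losses (Theorem 4).
4. For independent stationary terminals with separate monitors, about $(2+\varepsilon)K$ channels give $2+\varepsilon$ times the optimal UoI for $K$ channels. There is an additive error, which is small once $K$ is logarithmic in the system parameters (Theorem 5).

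The main new tool is a hierarchy of convex value functions whose depth is independent of the horizon. Other ingredients are borrowed. Limited revision of plans is studied on scenario trees in [10]. Random-offset rounding is standard in online algorithms [11]. We use affine cuts [12], geometric tabulation [13], and ellipsoid certificates [14], [15]. The hardness construction adapts the reduction from vertex cover to minimum satisfiability [16].

Section II defines the losses. Section III treats one terminal, and Section IV treats several. Section V concludes the paper.

## II. Urgency of Information with State-Dependent Context

### A. Definition of UoI

Let $X_0=x_0,X_1,\dots,X_T$ be a Markov chain on a finite set $\mathcal X$, with possibly time-varying transitions. The state may include the context and forecasts of it. It determines a status with coordinates $s_{t,k}(X_t)$ and weights $\omega_{t,k}(X_t)\ge0$, for $k=1,\dots,d$.

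The receiver outputs $a_t\in\mathcal A^d$, where $\mathcal A\subset\mathbb R$ is finite. The UoI in slot $t$ is

$$
\ell_t(X_t,a_t)=\sum_{k=1}^d\ell_{t,k}(X_t,a_{t,k}),\qquad
\ell_{t,k}(x,a)=\omega_{t,k}(x)\,\delta\big(|s_{t,k}(x)-a|\big),\tag{1}
$$

where $\delta\ge0$ is nondecreasing. This covers weighted squared error and error-bound violation.

We also allow arbitrary nonnegative losses $\ell_{t,k}$. They are called *unimodal* if each set $\{a:\ell_{t,k}(x,a)\le r\}$ is an interval of $\mathcal A$, as in (1). Put $\ell_0=0$, and let $\ell_{\max}>0$ be the maximum of $\ell_t$ over all slots, states and estimates.

**Definition 1.** For unimodal losses, set $h=2$ and let $c(\nu)$ be the smallest median of a distribution $\nu$ on $\mathcal A$. For other losses, set $h=|\mathcal A|$ and let $c(\nu)$ be the smallest mode.

In both cases $c(\nu)$ lies in the support of $\nu$, and

$$
\ell_{t,k}(x,c(\nu))>r\quad\Longrightarrow\quad \nu\{a:\ell_{t,k}(x,a)>r\}\ge 1/h.\tag{2}
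$$

Indeed, an interval that misses a median has mass at most $1/2$, and a mode has mass at least $1/|\mathcal A|$.

For squared error in (1), a finite $\mathcal A$ can replace real estimates at a factor $1+O(\varepsilon)$. Let $\Delta$ be the least gap between status values. Clip an estimate to their range. Then round its distance from the nearest status value down to $0$ or to $\varepsilon\Delta(1+\varepsilon)^i$, $i\ge0$. Every error grows by at most a factor $1+O(\varepsilon)$, and polynomially many estimates remain.

### B. Example: Tracking Control

Consider a plant $w_t=Aw_{t-1}+Bv_t+r_t$ with $B\ne0$ and a known target $w_t^*$, as in [1]. Let $s_t=As_{t-1}+r_t$, $s_0=w_0$, be its free response. The difference $w_t-s_t$ depends only on the controls, and $v_t$ can give it any value. With $a_t=w_t^*-(w_t-s_t)$, the tracking error is $s_t-a_t$.

Weighted tracking thus has the form (1) whenever $(s_t,\omega_t)$ is a function of an uncontrolled finite chain. The disturbance may be asymmetric and correlated with the context. The one-slot delay in [1] is represented by the unimodal loss $\mathrm E[\omega_{t+1}(s_{t+1}-a)^2\mid X_t=x]$.

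## III. Single Terminal Problem

### A. System Model

In slot $t$, the terminal observes $X_t$ and chooses $U_t\in\{0,1\}$. A packet is delivered if $U_tS_t=1$. The variables $S_t$ are i.i.d. Bernoulli with mean $p\in(0,1]$, independent of the source. The terminal learns the outcome after transmitting. The receiver sees only delivered packets and their arrival slots, and then outputs $a_t$.

A *scheme* is any causal pair of terminal and receiver rules. Packets may have arbitrary content, and private and common randomness are allowed. Write

$$
D=\mathrm E\sum_{t=1}^T\ell_t(X_t,a_t),\qquad C=\mathrm E\sum_{t=1}^TU_t.
$$

For a price $\lambda>0$ or a budget $n>0$, the benchmarks are

$$
\mathrm{OPT}(\lambda)=\inf\,(D+\lambda C),\qquad D^*(n)=\inf\{D:C\le n\}.
$$

The input lists the transitions and the component losses for every slot. All data are rational, with total bit length $L$.

A *plan* is an array $\pi\in\mathcal A^{T\times d}$, specifying what the receiver will output if nothing further arrives. For a nonempty set $\mathcal P$ of plans, put $V^{\mathcal P}_{T+1}=0$ and

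$$
\begin{aligned}
W_t^{\mathcal P}(x,\pi)&=\ell_t(x,\pi_t)+\mathrm E\big[V^{\mathcal P}_{t+1}(X_{t+1},\pi)\mid X_t=x\big],\\
V_t^{\mathcal P}(x,\pi)&=\min\Big\{W_t^{\mathcal P}(x,\pi),\ \lambda+(1-p)W_t^{\mathcal P}(x,\pi)+p\min_{\pi'\in\mathcal P}W_t^{\mathcal P}(x,\pi')\Big\}.
\end{aligned}\tag{3}
$$

**Lemma 1.** The least cost of a scheme using only plans in $\mathcal P$ is $\min_{\pi\in\mathcal P}W_0^{\mathcal P}(x_0,\pi)$. It is attained by a deterministic scheme whose packets contain only $X_t$. If $\mathcal P$ contains all plans, this cost is $\mathrm{OPT}(\lambda)$.

*Proof.* Fix the common randomness and the receiver's randomness. The current plan is then a function of past deliveries, so the terminal knows it. It changes only on a delivery, to a plan chosen before $S_t$ is seen. Every scheme is therefore a policy for the Markov decision process with Bellman equations (3). In (3), the best new plan depends only on $(t,X_t)$, so the receiver can look it up. ∎

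There are exponentially many plans. We will find a polynomial number that suffice.

### B. Status Updating Scheme

A *fractional plan* $y$ assigns a distribution $y_{t,k}$ on $\mathcal A$ to each pair $(t,k)$. These form a product of simplices $Y$, whose vertices are the plans. Set

$$
\|y-y'\|=\max_{t,k}\tfrac12\|y_{t,k}-y'_{t,k}\|_1\le1.
$$

A natural relaxation lets the terminal pay $\lambda u$ to move $y$ by distance $u$ when the channel is good. Direct dynamic programming would then nest $T$ high-dimensional optimizations. We instead keep $y$ fixed and store the purchased movement as a scalar *slack* $z\ge0$. The relaxed loss is

$$
f_t(x,y,z)=\sum_{k=1}^d\int_0^\infty\big[y_{t,k}\{a:\ell_{t,k}(x,a)>r\}-z\big]^+\,\mathrm dr,\qquad f_0=0.\tag{4}
$$

Fix a depth $m$ and a small $\eta>0$. For levels $j=1,\dots,m$, put $V^j_{T+1}=\eta$ and

$$
W_t^j(x,y,z)=f_t(x,y,z)+\mathrm E\big[V^j_{t+1}(X_{t+1},y,z)\mid X_t=x\big],\tag{5}
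$$

$$
R_t^j(x,y,z)=
\begin{cases}
\min_{y'\in Y:\ \|y'-y\|\le z}W_t^{j-1}(x,y',0),&j\ge2,\\
\min_{y'\in Y}W_t^m(x,y',0),&j=1,
\end{cases}\tag{6}
$$

$$
V_t^j(x,y,z)=\min_{0\le u\le1}\Big\{\lambda u+(1-p)W_t^j(x,y,z)+p\max\{W_t^j,R_t^j\}(x,y,z+u)\Big\}.\tag{7}
$$

Equation (6) *recenters* the plan by spending its slack and descending one level. At level 1, the recentering is a free *restart*. Since $R_t^1$ does not depend on $(y,z)$, we write it as $R_t^1(x)$.

The maximum in (7) is the key choice. Letting the terminal decide when to recenter would give a minimum of convex functions, which need not be convex. Giving the decision to an opponent preserves convexity. It also preserves the lower bound, because both options can imitate the true optimum.

**Lemma 2.** Let $G=T\ell_{\max}$. The functions (5)–(7) are convex in $(y,z)$, nonincreasing in $z$, and $G$-Lipschitz in each of $y$ and $z$. Their values lie in $[\eta,\eta+G]$. Moreover,

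$$
R_0^1(x_0)\le \mathrm{OPT}(\lambda)+\eta .
$$

*Proof.* See Appendix A. ∎

Restart values can be stored, so only $m$ optimizations over $Y$ need to be nested.

**Lemma 3.** Given $\beta\in(1,2]$, one can compute finite sets $Y_1,\dots,Y_m\subset Y$, in time $(L+\log(1/\eta)+1/(\beta-1))^{O(m)}$, with these properties:

- **(a)** For all $0\le t\le T$ and $x$, some $y'\in Y_m$ satisfies $W_t^m(x,y',0)\le\beta R_t^1(x)$.
- **(b)** For all $j\ge2$, $y\in Y_j$, $1\le t\le T$, $x$ and $z\in[0,t]$, some $y'\in Y_{j-1}$ satisfies $\|y'-y\|\le z$ and $W_t^{j-1}(x,y',0)\le\beta R_t^j(x,y,z)$.

*Proof.* See Appendix B. ∎

**Algorithm 1.**

1. Compute the sets of Lemma 3.
2. Form $\mathcal P=\{c(y):y\in Y_1\cup\dots\cup Y_m\}$, applying $c$ to each $y_{t,k}$.
3. Solve (3) for $\mathcal P$ and return the resulting scheme.

To analyze the algorithm, we let the opponent recenter whenever the slack reaches a small level $\gamma$. Restarts are then rare. By (2), a real packet is needed only about once per $1/h$ units of purchased movement.

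**Lemma 4.** For every $\gamma\in(0,1/h)$, some scheme using only plans in $\mathcal P$ satisfies

$$
D+\lambda C\le\Big(\frac1{1/h-\gamma}+\frac1{m\gamma}\Big)\beta^{T+1}\big(\mathrm{OPT}(\lambda)+\eta\big).\tag{8}
$$

*Proof.* See Appendix C. ∎

### C. Performance Analysis

**Theorem 1.** In the model of Section III-A, for every fixed $\varepsilon\in(0,1]$, Algorithm 1 with suitable parameters runs in deterministic time $L^{O(1/\varepsilon^2)}$. It returns a deterministic scheme, whose packets contain only $X_t$, with

$$
D+\lambda C\le(1+\varepsilon)\,h\,\mathrm{OPT}(\lambda).
$$

In particular, $h=2$ for the UoI (1), in every dimension and for all weights.

*Proof.* Let $q$ be a common denominator of the data, and put $\xi=q^{-(2T+1)}$. The cost of every deterministic scheme is an integer multiple of $\xi$. Choose

$$
\gamma=\frac{\varepsilon}{8h},\qquad m=\Big\lceil\frac{64}{\varepsilon^2}\Big\rceil,\qquad \beta=1+\frac{\varepsilon}{16(T+1)},\qquad \eta=\frac{\varepsilon\xi}{8h}.
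$$

By Lemmas 1 and 4, the returned cost is at most

$$
h(1+0.27\varepsilon)(1+\varepsilon/8)\big(\mathrm{OPT}(\lambda)+\eta\big).
$$

If $\mathrm{OPT}(\lambda)>0$, then $\eta\le\varepsilon\,\mathrm{OPT}(\lambda)/8$, which gives the claim. Otherwise the returned cost is below $\xi$, and hence zero. Lemma 3 bounds both the running time and $|\mathcal P|$. ∎

**Theorem 2.** In the same model, for every budget $n$ and fixed $\varepsilon\in(0,1]$, one can compute in time $L^{O(1/\varepsilon^2)}$ a mixture of two deterministic schemes, selected by a common coin, with

$$
C\le(1+\varepsilon)hn,\qquad D\le(1+\varepsilon)hD^*(n).
$$

*Proof.* See Appendix D. ∎

The formulation in [1] uses long-run averages. Call a model *stationary* if its transitions and losses do not depend on time and $X_1$ has a stationary distribution.

**Lemma 5.** In a stationary model, suppose a scheme has totals $(D',C')$ over $BT$ slots. Then some $T$-slot scheme has $D\le D'/B+\ell_{\max}/p$ and $C\le C'/B+1/p$.

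*Proof.* See Appendix E. ∎

**Corollary 1.** In a stationary model, let $\bar D^*(\rho)$ be the infimum of the long-run average UoI at transmission frequency at most $\rho$, with both averages defined by upper limits. Fix $\varepsilon\in(0,1]$ and put $\alpha=(1+\varepsilon)h$. For every $T$, one can compute, in time polynomial in $T$ and the model size, a scheme with

$$
\text{frequency}\le\alpha\Big(\rho+\frac2{pT}\Big),\qquad
\text{average UoI}\le\alpha\Big(\bar D^*(\rho)+\frac{2\ell_{\max}}{pT}\Big).
$$

*Proof.* Lemma 5, applied to a nearly optimal scheme and a large $B$, gives $D^*(\rho T+2/p)\le T\bar D^*(\rho)+2\ell_{\max}/p$. Repeat the scheme of Theorem 2 in consecutive blocks. ∎

### D. Limits of Efficient Updating

In this subsection, an algorithm returns a scheme whose receiver is deterministic and can be evaluated in polynomial time, or an explicit mixture of such schemes.

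**Theorem 3.** Fix a rational $p\in(0,1]$, and let $\alpha\ge1$ and $\varepsilon>0$.

1. A polynomial-time $\alpha$-approximation for $D+\lambda C$ gives a polynomial-time $(\alpha+\varepsilon)$-approximation for minimum vertex cover. This holds even for $d=1$, squared error, status $s\in\{-1,0,1\}$ and weight $\omega=s^2$.
2. For arbitrary $\{0,1\}$-valued losses with $|\mathcal A|=h\ge2$, the same implication holds for vertex cover in $h$-uniform hypergraphs.
3. If $p=1$, these conclusions also follow from a polynomial-time budget algorithm that guarantees $C\le\alpha n$, and $D=0$ whenever $D^*(n)=0$.

*Proof.* See Appendix F. ∎

Under the Unique Games Conjecture, vertex cover in $h$-uniform hypergraphs is NP-hard to approximate within any constant below $h$, for each $h\ge2$ [17]. A recent preprint [18] states this for graphs without the conjecture. Subject to these hardness results and $\mathrm P\ne\mathrm{NP}$, Theorem 1 is tight. On a reliable channel, a budget factor below 2 then permits no finite factor on UoI.

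The assumption of an uncontrolled source cannot be dropped in general.

**Proposition 1.** If estimates may affect the transitions, then no finite approximation factor for $D+\lambda C$ is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$, even with two estimates.

*Proof.* Let $X_1$ be a uniformly random clause of a 3-SAT formula. The estimate in slot $t$ assigns variable $t$, and the state records whether the clause has been satisfied. A final slot charges 1 if it has not. Zero cost excludes transmissions, so it is attainable exactly when the formula is satisfiable. The silent outputs of a zero-cost scheme form a satisfying assignment. ∎

### E. A Low-Complexity Scheme for Reliable Channels

Let $p=1$. Subtract from each $\ell_{t,k}(x,\cdot)$ its minimum. This preserves (2) and lowers every scheme's cost by the same nonnegative constant. An approximation ratio for the new losses therefore holds for the original ones.

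In slot $t$, let $\mu$ be the law of $X_t$ given the receiver's earlier observations. Both sides solve the linear program

$$
\max_{b\ge0,\ \sum_k b_{x,k}\le\lambda}\ \Gamma_t(b)-\frac1{h+\varepsilon}\sum_{x,k}\mu_xb_{x,k},\qquad
\Gamma_t(b)=\sum_k\min_{a}\sum_x\mu_x\min\{b_{x,k},\ell_{t,k}(x,a)\}.\tag{9}
$$

Replace the $k$th minimum over $a$ by a minimum over distributions $\nu_k$, and let $(b,\nu)$ be a saddle point. The terminal sends $X_t$ with probability $\sum_kb_{X_t,k}/\lambda$. The receiver outputs a zero-loss estimate after a delivery, and $(c(\nu_k))_k$ after silence.

**Theorem 4.** For $p=1$ and every $\varepsilon>0$, this scheme has $D+\lambda C\le(h+1+\varepsilon)\mathrm{OPT}(\lambda)$. It uses no future transition matrices or losses.

*Proof.* See Appendix G. ∎

## IV. Multi-Terminal Scheduling

### A. System Model

There are $N$ stationary terminals with mutually independent sources and channels. Their success probabilities are at least $p_{\min}$, and $h$ and $\ell_{\max}$ now denote maxima over terminals. Each terminal has a separate monitor, which observes only that terminal's deliveries.

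The benchmark is a central scheduler that sees all states and permits at most $K$ transmissions per slot. Let $\bar D_K^*$ be the infimum of its long-run average UoI per terminal, over all such schedulers and monitors.

### B. Scheduling Scheme

Fix $\varepsilon\in(0,1]$ and a block length $T\ge N/(\varepsilon Kp_{\min})$. Put

$$
\alpha=(1+\varepsilon)h,\qquad K'=\lceil(1+\varepsilon)^2\alpha K\rceil.
$$

Apply the construction of Theorem 2 with a price common to all terminals and total budget $KT+N/p_{\min}$. Each terminal tosses its own mixing coin and repeats its $T$-slot scheme, starting at an independent uniform phase. Its monitor knows the coin and the phase.

If more than $K'$ terminals request a slot, the excess requests are dropped. A terminal whose request is dropped simulates the channel outcome and continues as though it had transmitted.

### C. UoI Upper Bound

**Theorem 5.** In the model of Section IV-A, this scheme uses at most $K'$ channels in every slot. For fixed $\varepsilon$, it is computable in time polynomial in $T$ and the model size. Its long-run average UoI per terminal is at most

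$$
\alpha\bar D_K^*+\ell_{\max}\Big(\frac{2\alpha}{p_{\min}T}+Te^{-\varepsilon^2K/3}\Big).
$$

*Proof.* See Appendix H. ∎

The additive term is at most $\zeta\ell_{\max}$ when $T\ge4\alpha/(p_{\min}\zeta)$ and $K\ge3\varepsilon^{-2}\ln(2T/\zeta)$.

## V. Conclusions

For uncontrolled finite Markov sources over a finite horizon, the joint design of updates and estimates can be approximated within $2+\varepsilon$ for UoI with arbitrary state-dependent weights. A factor below 2 meets the vertex-cover barrier. The running-time exponent of Algorithm 1 is large, so its role is to locate this threshold; Theorem 4 offers a much cheaper scheme on reliable channels. We have not treated continuous state spaces, and Theorem 5 gives no useful bound for a small fixed number of channels.

## Appendix A: Proof of Lemma 2

We use backward induction on $t$, for all levels together. The function $f_t$ is convex, nonincreasing in $z$, and $\ell_{\max}$-Lipschitz in each of $y$ and $z$. Its values lie in $[0,\ell_{\max}]$. Averages, maxima and the partial minimizations in (6)–(7) preserve convexity and monotonicity.

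Suppose $W_t^{j-1}(x,\cdot,0)$ is $H$-Lipschitz. Moving an infeasible $y'$ toward $y$ until it is feasible shows that

$$
R_t^j(x,y,z)=\min_{y'\in Y}\Big\{W_t^{j-1}(x,y',0)+H\big[\|y'-y\|-z\big]^+\Big\}.\tag{10}
$$

Hence $R_t^j$ is $H$-Lipschitz in each of $y$ and $z$. Each slot $t\ge1$ therefore adds at most $\ell_{\max}$ to the Lipschitz constants and to the upper bound on the values.

Let $W^*,V^*$ denote (3) for the set of all plans. We claim that, whenever $\|y-\pi\|\le z$,

$$
\max\{W_t^j,R_t^j\}(x,y,z)\le\eta+W_t^*(x,\pi),\qquad V_t^j(x,y,z)\le\eta+V_t^*(x,\pi).
$$

The second inequality holds at $T+1$. Assume it at $t+1$.

For each $A\subset\mathcal A$ we have $y_{t,k}(A)-z\le\mathbf 1\{\pi_{t,k}\in A\}$. Thus $f_t(x,y,z)\le\ell_t(x,\pi_t)$, which bounds $W_t^j$. Taking $y'=\pi$ in (6) then bounds $R_t^j$.

In (7), the choice $u=0$ costs at most $\eta+W_t^*(x,\pi)$. Every plan $\pi'$ is within distance $z+1$ of $y$, so $u=1$ costs at most

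$$
\eta+\lambda+(1-p)W_t^*(x,\pi)+p\min_{\pi'}W_t^*(x,\pi').
$$

This proves the claim. Taking $t=0$ and an optimal initial plan finishes the proof. ∎

## Appendix B: Proof of Lemma 3

Choose $\kappa=\Theta((\beta-1)/T)$ with $(1+\kappa)^{4T+4}\le\beta$. An *$\alpha$-cut* of a function $F$ at a point $w$ is an affine function $\varphi$ that is nonincreasing in $z$, satisfies $\varphi\le F$ on the whole domain, and has $F(w)\le\alpha\varphi(w)$. We always have $\alpha\le2$ and $F\ge\eta$, so $\varphi(w)\ge\eta/2$.

The function $f_t$ and the penalty in (10), with $H=G$, have explicit exact affine supports. Cuts of sums and averages are obtained by summing and averaging. For a maximum, take the cut with the larger value at the query point. None of these steps increases $\alpha$.

All slopes below are $O(G+\lambda)$. Indeed, the $(y,z)$-slopes of a cut of $R$ come only from the penalty. Other slopes are averaged, and increase by at most $\ell_{\max}$ per slot.

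Fix a dyadic precision $\sigma$ of polynomial bit length, so small that the errors proportional to $\sigma$ in each operation total less than $\kappa\eta/100$. After each operation, round the coefficients down to multiples of $\sigma$. All variables are nonnegative, so the cuts remain valid, and their bit lengths stay polynomial.

*Minimization.* Suppose $\alpha$-cuts of $F(w,v)$ are available, where $v$ ranges over $Y$ or $[0,1]$. Fix $w$, and run the central-cut ellipsoid method [14] in the affine hull of that domain. At an infeasible center, use a violated constraint. At a feasible center $v_i$, obtain a cut $\varphi_i$ and use its $v$-gradient $\nabla_i$. Stop if this gradient vanishes.

After polynomially many steps, no feasible $v$ satisfies $\langle\nabla_i,v-v_i\rangle<-\sigma$ for all $i$. Otherwise a copy of the domain, shrunk toward $v$ by a ratio of polynomial bit length, would survive every step. This contradicts the decrease in volume. Linear programming duality now gives computable convex weights $q_i$ with

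$$
\sum_iq_i\langle\nabla_i,v-v_i\rangle\ge-\sigma\quad\text{for every feasible }v.
$$

The function $\varphi=\min_v\sum_iq_i\varphi_i(\cdot,v)$ is affine and lies below $\min_vF(\cdot,v)$. If $i^*$ minimizes $\varphi_i(w,v_i)$, then

$$
\min_vF(w,v)\le F(w,v_{i^*})\le\alpha\big(\varphi(w)+\sigma\big)\le\alpha(1+\kappa)\varphi(w).\tag{11}
$$

We obtain an $\alpha(1+\kappa)$-cut and an approximate minimizer $v_{i^*}$.

*Tabulation.* Fix $y$, and suppose an $\alpha$-cut $\varphi_z$ of $F$ can be computed at $(y,z)$ for $z\in[0,t]$. Assume $F$ is nonincreasing in $z$. Write $\psi(z)=\varphi_z(y,z)$, and start from $z_1=0$.

If $\psi(t)\ge\psi(z_i)/(1+\kappa/2)$, store $\varphi_t$ for the piece $[z_i,t]$ and stop. Otherwise, bisection on the $\sigma$-grid finds $z'\ge z_i$ with

$$
\psi(z')\ge\frac{\psi(z_i)}{1+\kappa/2}>\psi(z'+\sigma).
$$

This does not require $\psi$ to be monotone. Put $z_{i+1}=z'+\sigma$, store $\varphi_{z'}$ for $[z_i,z_{i+1}]$, and repeat.

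The stored cut $\varphi$ is nonincreasing in $z$ and has bounded slope. Throughout its piece, therefore,

$$
F(y,z)\le F(y,z_i)\le\alpha\psi(z_i)\le\alpha(1+\kappa)\varphi(y,z).\tag{12}
$$

Since $\psi\in[\eta/2,\eta+G]$, there are $O(\kappa^{-1}\log(2+G/\eta))$ pieces.

*Recursion.* The procedure $\mathrm{Table}(j,y,s)$ runs through $t=T,\dots,s+1$. For every $x$, it tabulates $R_t^j(x,y,\cdot)$ on $[0,t]$ and then $V_t^j(x,y,\cdot)$ on $[0,t-1]$. The required cuts are obtained as follows.

- Cuts of $W_t^j$, including those at $t=s$, come from the stored tables of $V_{t+1}^j$.
- Cuts of $V_t^j$ come from minimizing (7), using stored tables only.
- For $j\ge2$, cuts of $R_t^j$ come from minimizing (10). Each query $y'$ calls $\mathrm{Table}(j-1,y',t)$.
- Constant cuts of $R_t^1(x)$ are computed once, in the order $t=T,\dots,0$. Their minimizations call $\mathrm{Table}(m,y',t)$, which needs only restart values at later times.

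Each time step uses two minimizations and two tabulations. By induction on $t$, all accuracy factors are at most $(1+\kappa)^{4(T-t+1)}\le\beta$. Each call makes polynomially many calls at the next lower level, which gives the stated running time.

Let $Y_m$ contain the minimizers found for the values $R_t^1(x)$. Property (a) follows from (11).

Given $Y_j$ with $j\ge2$, run $\mathrm{Table}(j,y,0)$ for every $y\in Y_j$. For each piece of each table of $R_t^j$, take the minimizer found at its left endpoint $z_i$. Move it toward $y$ until its distance is at most $z_i$, and put it in $Y_{j-1}$. Its $W$-value is at most its former penalized value. By (11)–(12), this is at most $\beta R_t^j(x,y,z)$ throughout the piece, proving (b). Each level multiplies the number of fractional plans by a polynomial factor. ∎

## Appendix C: Proof of Lemma 4

*A virtual process.* Start at level $m$, with zero slack and the plan given by Lemma 3(a) at $t=0$. In slot $t$, choose a minimizer $u_t$ of (7) and add $u_t\tilde S_t$ to the slack. Here the $\tilde S_t$ are i.i.d. Bernoulli with mean $p$, independent of the source.

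If the slack is now at least $\gamma$, recenter using Lemma 3 and reset the slack to zero. The level drops by one, or returns from 1 to $m$. Ties are broken by fixed rules. Denote the state at the end of the slot by $(j_t,y^{(t)},z_t)$. Then $y^{(t)}\in Y_{j_t}$ and $z_t<\gamma$, so recentering occurs only when $\tilde S_t=1$.

Let $\Psi_t$ and $\hat f_t$ be the values of $W_t^{j_t}$ and $f_t$ at $(X_t,y^{(t)},z_t)$. Equations (5) and (7) and Lemma 3 give

$$
\mathrm E[\lambda u_t+\Psi_t]\le\beta\,\mathrm E[\Psi_{t-1}-\hat f_{t-1}].
$$

Thus $\mathrm E[\sum_{s\le t}\lambda u_s+\sum_{s<t}\hat f_s+\Psi_t]$ grows by at most a factor $\beta$ per slot. Since $\Psi_0\le\beta R_0^1(x_0)$, Lemma 2 yields

$$
\mathrm E\sum_{t=1}^T(\lambda u_t+\hat f_t)\le\beta^{T+1}\big(\mathrm{OPT}(\lambda)+\eta\big).\tag{13}
$$

*A real scheme.* Put $g=1/h-\gamma$ and $Z_t=\sum_{s\le t}u_s\tilde S_s$. Draw $\theta$ uniformly from $[0,g)$. The receiver starts with $c(y^{(0)})$. The terminal transmits in slot $t$ if either

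1. the interval $(Z_{t-1},Z_{t-1}+u_t]$ meets the grid $\theta+g\mathbb Z$, or
2. the outcome $\tilde S_t=1$ would cause a restart.

The packet names the plan $c(y^{(t)})$ that results if $\tilde S_t=1$. When it transmits, the terminal sets $\tilde S_t=S_t$. Otherwise it draws $\tilde S_t$ privately.

In both cases, $\tilde S_t$ is Bernoulli with mean $p$ given the source, $\theta$ and all earlier outcomes. Hence the virtual process has the required law. Moreover, the pair consisting of the source and the virtual process is independent of $\theta$.

*Transmissions.* Given that pair, condition 1 has probability at most $u_t/g$.

Let $M$ count the slots in which condition 2 holds. The expected number of restarts is $p\,\mathrm EM$. Each restart completes $m$ recenterings, each of which consumes slack at least $\gamma$. Therefore $m\gamma p\,\mathrm EM\le\mathrm EZ_T=p\,\mathrm E\sum_tu_t$, and

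$$
C\le\Big(\frac1g+\frac1{m\gamma}\Big)\mathrm E\sum_tu_t.\tag{14}
$$

*UoI.* Fix $t$, and let $\tau\le t$ be the last delivery slot, with $\tau=0$ if there is none. Every restart, and every grid crossing by $Z$, comes with a delivery. So there is no restart in $(\tau,t]$, and

$$
Z_t-Z_\tau\le\Theta_t:=(Z_t-\theta)\bmod g .
$$

The slack spent during $(\tau,t]$ is $z_\tau+Z_t-Z_\tau-z_t$. The triangle inequality gives

$$
\|y^{(t)}-y^{(\tau)}\|+z_t\le\gamma+\Theta_t.\tag{15}
$$

Fix $k$ and $r\ge0$, and let $A=\{a:\ell_{t,k}(X_t,a)>r\}$. If the real estimate $c(y^{(\tau)}_{t,k})$ lies in $A$, then $y^{(\tau)}_{t,k}(A)\ge1/h$ by (2). Inequality (15) then forces

$$
y^{(t)}_{t,k}(A)-z_t\ge g-\Theta_t .
$$

Given the source and the virtual process, the left side is fixed and the right side is uniform on $(0,g]$. The conditional probability that the $k$th loss exceeds $r$ is therefore at most $[y^{(t)}_{t,k}(A)-z_t]^+/g$.

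Integrating over $r$ and summing over $k$ and $t$ gives $D\le g^{-1}\mathrm E\sum_t\hat f_t$. Together with (13) and (14), this proves (8). ∎

## Appendix D: Proof of Theorem 2

Put $\varepsilon'=\varepsilon/3$ and $\alpha'=(1+\varepsilon')h$. Choose $\xi\in(0,1)$ of polynomial bit length such that $D$ and $C$ of every deterministic scheme lie in $\{0\}\cup[\xi,1/\xi]$. Let $\lambda_0=\varepsilon'\xi^2/(2\alpha')$. Apply Theorem 1, with factor $\alpha'$, on a geometric price grid of ratio $1+\varepsilon'$ that starts at $\lambda_0$ and ends above $1/\lambda_0$.

We claim that, for every $\lambda>0$, some output costs at most $(1+\varepsilon')\alpha'\,\mathrm{OPT}(\lambda)$. Within the range of the grid, use the next higher price.

For $\lambda<\lambda_0$, let $(D^\circ,C^\circ)$ be the totals of an optimal deterministic scheme. The output at $\lambda_0$ satisfies

$$
D+\lambda_0C\le\alpha'(D^\circ+\lambda_0C^\circ).
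$$

If $D^\circ>0$, then $\lambda_0C^\circ\le\varepsilon'D^\circ$, which suffices. If $D^\circ=0$, then $D<\xi$, so $D=0$ and $C\le\alpha'C^\circ$. Prices above the grid are handled by exchanging $D$ and $C$. This proves the claim.

Now $\mathrm{OPT}(\lambda)\le D^*(n)+\lambda n$ for every $\lambda>0$. By separation, the convex hull of the output pairs contains a point that is coordinatewise at most $(1+\varepsilon')\alpha'(D^*(n),n)$. Note that $(1+\varepsilon')\alpha'\le(1+\varepsilon)h$.

Minimize $D$ over this hull subject to $C\le(1+\varepsilon)hn$. A basic optimal solution mixes at most two outputs and has the required guarantees. ∎

## Appendix E: Proof of Lemma 5

The terminal chooses one of the $B$ blocks uniformly. Conditional on its observed first state, it samples the old scheme's history before that block, including the receiver's randomness. It then simulates both sides of the old scheme using the real source and channel. By stationarity and the Markov property, the simulated block has expected totals $(D'/B,C'/B)$.

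The terminal transmits whenever the old scheme does, and also in every slot until its first delivery. Each packet contains the plan that the simulated receiver will hold if the channel is good. From the first delivery onward, the real and simulated estimates agree. That delivery takes at most $1/p$ slots in expectation. ∎

## Appendix F: Proof of Theorem 3

Take a graph with vertex set $\mathcal V$ and edges $e_1,\dots,e_E$, where $E\ge1$. The state is a uniformly random vertex and never changes. The status is zero during the first $T_0$ slots. In slot $T_0+i$, it is $+1$ at one endpoint of $e_i$, $-1$ at the other, and zero elsewhere. Set $\omega=s^2$, $\mathcal A=\{-1,0,1\}$ and $\lambda=p$.

Let $Q$ be a minimum cover. For each edge, the initial plan outputs the status of the endpoint outside $Q$, if there is one. Vertices in $Q$ transmit until their first success, after which the receiver is exact. Hence

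$$
\mathrm{OPT}(\lambda)\le\frac{|Q|}{|\mathcal V|}\big(1+4E(1-p)^{T_0}\big).
$$

Conversely, run any deterministic receiver without packets. For each edge, its estimate is at distance at least 1 from the status of some endpoint. Selecting such an endpoint for every edge gives a cover $Q'$.

Condition on a state $v\in Q'$, and let $q$ be the probability of at least one delivery. The expected number of transmissions is at least $q/p$, and the expected loss is at least $1-q$. The conditional cost is therefore at least 1, so $D+\lambda C\ge|Q'|/|\mathcal V|$. For a mixture, take the smallest of the resulting covers. A suitable $T_0=O(\log(E+1))$ proves part 1.

For part 2, order the vertices of each hyperedge. In its slot, estimate $a\in\{1,\dots,h\}$ charges 1 exactly to the $a$th vertex. The silent outputs again select a cover, and the same bounds apply.

For part 3, try every budget $n=i/|\mathcal V|$, $1\le i\le|\mathcal V|$. At $i=|Q|$ we have $D^*(n)=0$. The returned scheme then has $D+C\le\alpha|Q|/|\mathcal V|$, and yields a cover of size at most $\alpha|Q|$. ∎

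## Appendix G: Proof of Theorem 4

Write $\Gamma_t$ for $\Gamma_t(b)$ at the chosen saddle point. Since $b=0$ is feasible in (9), the conditional transmission cost $\sum_{x,k}\mu_xb_{x,k}$ is at most $(h+\varepsilon)\Gamma_t$.

A state with $\mu_x>0$ can remain silent only if $\sum_kb_{x,k}<\lambda$. Increasing $b_{x,k}$ is then feasible, so optimality against $\nu$ gives

$$
\nu_k\{a:\ell_{t,k}(x,a)>b_{x,k}\}\le\frac1{h+\varepsilon}<\frac1h.
$$

By (2), $\ell_{t,k}(x,c(\nu_k))\le b_{x,k}$. Also, $c(\nu_k)$ lies in the support of $\nu_k$, so it attains the $k$th minimum in $\Gamma_t$. The conditional loss is therefore at most $\Gamma_t$. It remains to prove $\mathrm E\sum_t\Gamma_t\le\mathrm{OPT}(\lambda)$.

Run an optimal deterministic scheme on the same source. Let $\tau<t$ be our last transmission slot, or zero. Let $a^\circ$ be the entry for slot $t$ in the optimal receiver's plan at the end of slot $\tau$. It is determined by $X_1,\dots,X_\tau$. Given these states and our receiver's earlier observations, $X_t$ still has law $\mu$, by the Markov property. Hence

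$$
\mathrm E\,\Gamma_t\le\mathrm E\sum_k\min\{b_{X_t,k},\ \ell_{t,k}(X_t,a_k^\circ)\}.
$$

If the optimal scheme is silent throughout $(\tau,t]$, the sum is at most its loss in slot $t$. Otherwise, the sum is at most $\lambda$ times our conditional probability of transmitting in slot $t$.

The intervals $(\tau,t]$ that end at our transmissions are disjoint. The terms of the second kind therefore total, in expectation, at most the optimal scheme's transmission cost. ∎

## Appendix H: Proof of Theorem 5

Take a nearly optimal central scheduler. By independence, each terminal can simulate all the others using private randomness. Lemma 5, with $B$ large, then gives $T$-slot schemes with

$$
\sum_iC_i\le KT+\frac N{p_{\min}}\le(1+\varepsilon)KT,\qquad
\sum_iD_i\le NT\bar D_K^*+\frac{2N\ell_{\max}}{p_{\min}}.
$$

At a common price, the guarantees of Theorem 1 add over terminals. Appendix D thus applies to the sums, and computes schemes within a factor $\alpha$ of both bounds. Independent mixing coins leave these expectations unchanged.

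Consider the system without drops. In every slot $t\ge T$, the requests are independent Bernoulli variables. Because the phases are uniform, their total mean is at most $(1+\varepsilon)\alpha K$. The Chernoff bound shows that their number exceeds $K'$ with probability at most $e^{-\varepsilon^2K/3}$.

Since dropped outcomes are simulated, the real system can be coupled to have exactly the same requests. A monitor's estimate can differ only if a request was dropped during its current block. This has probability at most $Te^{-\varepsilon^2K/3}$, and it adds at most $\ell_{\max}$ to the loss in the slot. ∎
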